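# Tight deterministic projection bounds for doubling the condition measure δ∞ in conic feasibility problems

Claude

*Autonomous unpublished manuscript*

**Abstract** Projection and rescaling algorithms look for a point of $L\cap\Omega$, where $L$ is a subspace and $\Omega$ is an open symmetric cone of rank $r$. Each round evaluates the projection onto $L$ several times, and then either stops or rescales $L$. Zhang, Roos and Bai proposed to measure progress by $\delta_\infty$, the largest determinant of a solution of operator norm one, and to double it with $O(r^{3/2})$ projections. We determine the optimal cost of such a round for deterministic procedures that access $L$ only by projections. If $\Omega$ is a product of $l$ simple cones of rank $\rho$ and $l\rho$ is large, the cost is $\Theta(l\rho^{4/3})$ projections. For the semidefinite cone it is $\Theta(r^{4/3})$. Below this threshold no increase of $\delta_\infty$ can be guaranteed, whichever automorphism of the cone is used for rescaling. The matching procedure applies to every symmetric cone. It solves auxiliary convex quadratic programs, whose arithmetic cost is not counted.

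**Keywords** Projection and rescaling · Symmetric cones · Condition measure · Oracle complexity

**Mathematics Subject Classification (2020)** 90C25 · 90C22 · 90C60 · 68Q17

## 1 Introduction

Let $L$ be a subspace of a Euclidean Jordan algebra $V$, and let $\Omega$ be the interior of the cone of squares. This paper concerns the problem

$$\text{find } x\in L\cap\Omega. \tag{1}$$

It includes linear, second-order cone and semidefinite feasibility. We write $r$ for the rank of $V$ and $r_{\max}$ for the largest rank of a simple factor.

For the orthant, Chubanov [1] solved (1) by alternating two steps. A basic procedure uses the orthogonal projection $P_L$ to find a solution, or a coordinate that is at most $1/2$ in all solutions in the unit cube. A main procedure then doubles that coordinate. Roos [2] gave a sharper test for such a coordinate.

Peña and Soheili [3] extended the scheme to symmetric cones. They measure progress by the largest determinant $\delta$ of a solution normalized in the Frobenius norm, and their fastest basic procedure takes $O(r^2)$ projections. Lourenço et al. [4] normalize the traces of the $l$ simple blocks and measure progress by volumes, which leads to $O(l^{3/2}r_{\max})$ projections.

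Zhang, Roos and Bai [5] normalize in the operator norm, the direct analogue of Chubanov's cube, and call the resulting measure $\delta_\infty$. Their Propositions 2 and 4 assert that $O(r^{3/2})$ projections suffice to settle (1) or to double $\delta_\infty$. Their rescaling needs a correction outside the polyhedral case, given in Section 4, after which this bound holds. Kanoh and Yoshise [6] use the same normalization, with cone automorphisms as rescalings.

Related oracle bounds are known for matrix games over the simplex. Karmarkar, O'Carroll and Sidford [7] solve them with $\tilde O(\epsilon^{-2/3})$ matrix-vector products, nearly matching the deterministic lower bounds of Kornowski and Shamir [8]. Lower bounds of this kind concern finding an approximate solution or certificate. They do not exclude finding a useful rescaling by other means.

We prove a lower bound for the rescaling task itself, and match it. Both results concern deterministic procedures and count only projections.

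- Suppose that $\Omega$ has $l$ simple factors of rank at least $\rho$, with $l\rho$ large. With at most a small constant times $l\rho^{4/3}$ projections, every procedure fails on some feasible instance: it finds neither a solution nor an automorphism that increases $\delta_\infty$ (Theorem 2).
- On every symmetric cone, $60\,r\,r_{\max}^{1/3}$ projections suffice to settle (1) or to double $\delta_\infty$ (Theorem 1).

Thus the exponent $3/2$ for one round in [5] can be lowered to $4/3$, and no further.

## 2 Preliminaries

We refer to [9] for Jordan algebras. The identity is $e$, and the inner product is $\langle x,y\rangle=\operatorname{tr}(x\circ y)$, with norm $\|\cdot\|_F$. The operator norm $\|x\|$ is the largest absolute value of an eigenvalue. We write $x\succeq0$ for $x\in\overline\Omega$ and $x\succ0$ for $x\in\Omega$. Let $L_wx=w\circ x$, and let $Q_w=2L_w^2-L_{w^2}$ be the quadratic representation. We use the following standard facts.

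- **(F1)** For $w\in\Omega$, the map $Q_{w^{1/2}}$ is a self-adjoint automorphism of $\Omega$. It sends $e$ to $w$, preserves ranks and multiplies determinants by $\det w$. Every automorphism of $\Omega$ is such a map followed by an algebra automorphism, and the latter preserves eigenvalues.
- **(F2)** For $w,x\in\Omega$, the elements $Q_{w^{1/2}}x$ and $Q_{x^{1/2}}w$ have the same eigenvalues [10].
- **(F3)** For an idempotent $\pi$, the map $Q_\pi$ is the orthogonal projection onto the subalgebra $V_\pi=\{x:\pi\circ x=x\}$, and it maps $\overline\Omega$ into itself. In a simple algebra of rank $\rho\ge3$ the Peirce spaces of a Jordan frame have dimension at most 8, so $\dim\ker Q_\pi\le8\rho\operatorname{tr}(e-\pi)$.

The condition measure of [5] is

$$\delta_\infty(L)=\max\{\det x: x\in L\cap\Omega,\ \|x\|=1\}.$$

It lies in $(0,1]$ when (1) is feasible, and we set it to zero otherwise. A *dual solution* is a nonzero element of $L^\perp\cap\overline\Omega$. It proves that (1) is infeasible.

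A *procedure* knows $V$ and learns about $L$ only by evaluating $P_L$ at adaptively chosen points. It is deterministic, and all its other computations are exact and free. It returns a proposed solution, a claim of infeasibility, or a *rescaling* $g$. A rescaling may be any automorphism of $\Omega$. To cover [5], we also allow $g=L_w$ with $w\in\Omega$. By a known majorization (see Gowda [11]), these extra maps give no advantage.

**Lemma 1** *For every $w\in\Omega$ and every subspace $L$, we have $\delta_\infty(L_wL)\le\delta_\infty(Q_{w^{1/2}}L)$.*

*Proof* Let $\Phi=Q_{w^{1/2}}L_w^{-1}$. Since $L_w^{-1}=\int_0^\infty Q_{\exp(-tw/2)}\,dt$, the map $\Phi$ sends $\overline\Omega$ into itself. It is self-adjoint and fixes $e$. Hence $(\langle\Phi c_j,c_i'\rangle)_{i,j}$ is doubly stochastic for any two Jordan frames $(c_j)$ and $(c_i')$. The eigenvalues of $Q_{w^{1/2}}x=\Phi(L_wx)$ are therefore a doubly stochastic image of those of $L_wx$. If the latter are positive, so are the former, with no smaller product and no larger maximum. ∎

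Sections 3 and 4 give the basic and main procedures that attain the upper bound. Section 5 proves the lower bound and can be read independently of them.

## 3 Basic Procedure

Let $V_0$ be a sum of simple factors of $V$, with rank $r_0$. We call a nonzero $y\in V_0\cap\overline\Omega$ a *deep cut* in $V_0$ if

$$\langle y,x\rangle\le\frac{\operatorname{tr}y}{6r_0}\qquad\text{for all }x\in L\text{ with }0\preceq x\preceq e. \tag{2}$$

The basic procedure looks for a solution, a dual solution or a deep cut.

Write $V=V'\oplus V''$, where $V'$ collects the simple factors of rank at least 3 and $V''$ the others. Primes denote the corresponding components of an element.

The procedure is a momentum method with position $Y$ and velocity $z$. When an eigenvalue of $z'$ reaches a threshold $\theta$, its idempotent is removed from the velocity, and $P_L$ is evaluated on all Peirce spaces involving that idempotent. This part of $P_L$ is treated exactly from then on. Learning part of an operator and treating it as an explicit term is also the idea behind [7]. The second summation, which produces $W$, resembles the double averaging of [12].

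**Algorithm 1** (Basic procedure)

Set $\theta=9r\,r_{\max}^{1/3}$, $Y=X=W=z=0$, $\pi=e$ and $\tau=0$.

While $\operatorname{tr}Y<72r^3$ and $\tau\le2\theta+1$, do the following.

1. Put $Q=Q_\pi$ and $K=\ker Q$. Extend the previous basis of $K$, and evaluate $P_L$ on the new basis vectors, on $Y$ and on $z$. Let $P_0$ be the orthogonal projection onto $P_LK$, and let $P_1=P_L-P_0$.
2. If $K$ contains a dual solution, return it.
3. Compute
$$y\in\arg\min_{y\succeq0}\ \tfrac12\|Qy-z\|_F^2+\tfrac12\|P_0y\|_F^2+\langle P_LY+P_1z-e,\,y\rangle,$$
and put $x=P_LY+P_0y+P_1z$.
4. Take the largest $\alpha\in(0,1]$ for which $\hat z=(1-\alpha)z+\alpha Qy$ satisfies $\hat z'\preceq\theta e'$. Let $c$ be the spectral idempotent of $\hat z'$ for the eigenvalue $\theta$, or zero if $\theta$ is not an eigenvalue.
5. Update, in this order,
$$W\leftarrow W+\alpha X,\quad X\leftarrow X+\alpha x,\quad Y\leftarrow Y+\alpha y,$$
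$$\tau\leftarrow\tau+\alpha,\quad z\leftarrow\hat z-\theta c,\quad \pi\leftarrow\pi-c.$$

After the loop, return $Y$ if $\operatorname{tr}Y\ge72r^3$. Otherwise return $W$ if $W\succ0$. Otherwise return a simple component of $Y''$ of largest trace.

The updates maintain

$$X,W\in L,\qquad Y\succeq0,\qquad 0\preceq z\in V_\pi,\qquad \|z'\|<\theta,\qquad \pi''=e''.$$

In particular $\alpha$ exists, and $\alpha<1$ implies $c\ne0$. The map $P_1$ is the orthogonal projection onto $L\cap K^\perp\subseteq V_\pi$, so

$$\|P_1v\|_F\le\|Qv\|_F\qquad(v\in V). \tag{3}$$

If $Qy=P_0y=0$, then (3) gives $y\in K\cap L^\perp$. After Step 2, the quadratic part of the objective in Step 3 is therefore positive on $\overline\Omega\setminus\{0\}$, and the minimum is attained. Steps 2–5 need no further projections.

**Lemma 2** *Put $\mu=z+\theta(e-\pi)$. Initially and after every iteration,*

$$\|P_LY\|_F^2+\theta^2\operatorname{tr}(e-\pi)\le2\operatorname{tr}Y, \tag{4}$$

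$$X\succeq\tau e-\mu. \tag{5}$$

*Proof* The optimality conditions in Step 3 are

$$s:=Qy-z+x-e\succeq0,\qquad\langle s,y\rangle=0.$$

Consider the convex function $\mathcal E(Y,z)=\frac12\|P_LY\|_F^2+\frac12\|z\|_F^2-\operatorname{tr}Y$. Expanding, and subtracting $\langle s,y\rangle=0$, gives

$$\begin{aligned}\mathcal E(Y+y,Qy)-\mathcal E(Y,z)={}&\tfrac12\|P_1(y-z)\|_F^2-\tfrac12\|Q(y-z)\|_F^2\\&-\tfrac12\|P_0y\|_F^2-\tfrac12\|P_1z\|_F^2.\end{aligned}$$

This is nonpositive by (3). By convexity, $\mathcal E(Y+\alpha y,\hat z)\le\mathcal E(Y,z)$. Removing $\theta c$ from $\hat z$ lowers $\mathcal E$ by a further $\frac12\theta^2\operatorname{tr}c$. Since $\mathcal E$ starts at zero, (4) follows.

In one iteration $\mu$ changes by $\hat z-z=\alpha(Qy-z)\succeq\alpha(e-x)$. Summing gives (5). ∎

**Proposition 1** *Algorithm 1 returns a solution, a dual solution or a deep cut, and uses at most $60\,r\,r_{\max}^{1/3}$ projections.*

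*Proof* Whenever an iteration starts, (4) gives

$$\operatorname{tr}(e-\pi)\le144r^3/\theta^2\le2r\,r_{\max}^{-2/3}.$$

So an iteration is preceded by at most $2r$ iterations with $\alpha<1$, and by at most $2\theta+1$ with $\alpha=1$. Also $\dim K\le16r\,r_{\max}^{1/3}$ by (F3). The spaces $K$ are nested, so the number of projections is at most

$$2(2\theta+2r+2)+16r\,r_{\max}^{1/3}\le60r\,r_{\max}^{1/3}.$$

For $v\in L$ with $0\preceq v\preceq e$, inequality (4) gives

$$\langle Y,v\rangle\le\sqrt r\,\|P_LY\|_F\le\sqrt{2r\operatorname{tr}Y}. \tag{6}$$

If $\operatorname{tr}Y\ge72r^3$, the right side is at most $\operatorname{tr}Y/(6r)$, and $Y$ is a deep cut in $V$.

Otherwise the loop ends with $\tau>2\theta+1$. Let $\tau_t,\mu_t,z_t$ be the values at the start of iteration $t$, and let $\alpha_t,y_t$ be those computed in it. We have

$$\sum_t\alpha_t\tau_t=\tfrac12\Big(\tau^2-\sum_t\alpha_t^2\Big)\ge\tfrac12\tau(\tau-1)>\theta\tau.$$

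Thus (5) yields $W\succ\theta\tau e-\sum_t\alpha_t\mu_t$. Since $\mu_t'\preceq\theta e'$, we get $W'\succ0$ in $V'$.

On $V''$ we have $\mu_t''=z_t''$ and $\alpha_ty_t''=z_{t+1}''-z_t''+\alpha_tz_t''$. Summing gives $Y''\succeq\sum_t\alpha_t\mu_t''$, so $W''\succ\theta\tau e''-Y''$.

If $W\notin\Omega$, the returned component $Y_j$ of $Y''$ therefore has $\operatorname{tr}Y_j>\theta\tau>162r^2$. By (6),

$$\langle Y_j,v\rangle\le\langle Y,v\rangle\le12r^2\le\operatorname{tr}Y_j/12.$$

Its factor has rank at most 2, so $Y_j$ is a deep cut in that factor. ∎

## 4 Main Procedure

The rescaling $L_w$ of [5, Proposition 4] can destroy feasibility. For example, let $L$ be spanned by the positive definite matrix $x=\begin{pmatrix}2&3\\3&5\end{pmatrix}$. The element $\operatorname{Diag}(5,-2)$ of $L^\perp$ passes the cutting test of [5] with bound $2/5$ and leads to $w=\operatorname{Diag}(2,1)$. But $\det(w\circ x)=-1/4$.

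We use instead an automorphism built from the whole cut, as Lourenço et al. [4] do for the trace normalization.

**Proposition 2** *Let $y$ be a deep cut in $V_0$, scaled so that $\operatorname{tr}y=3$. Let $e_0$ be the identity of $V_0$, and put*

$$w=\frac{e_0+y}{1+1/(2r_0)}+(e-e_0).$$

*Then $\delta_\infty(Q_{w^{1/2}}L)\ge2\delta_\infty(L)$.*

*Proof* We have $\det w\ge(1+\operatorname{tr}y)\exp(-1/2)>2$. Let $x\in L\cap\Omega$ with $\|x\|=1$. The element $Q_{x^{1/2}}y\in V_0\cap\overline\Omega$ has trace $\langle x,y\rangle\le1/(2r_0)$. Hence

$$Q_{x^{1/2}}(e_0+y)\preceq\Big(1+\frac1{2r_0}\Big)e_0,$$

and so $\|Q_{x^{1/2}}w\|\le1$. By (F2), $\|Q_{w^{1/2}}x\|\le1$. By (F1), $\det(Q_{w^{1/2}}x)\ge2\det x$. ∎

The smooth perceptron finds in $t$ iterations a solution, or an element $y\succeq0$ of trace one with $\|P_Ly\|_F=O(1/t)$ [3, 5]. For a suitable $t=O(r^{3/2})$ this is a deep cut in $V$. Proposition 2 thus restores the $O(r^{3/2})$ bound stated in [5].

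The main procedure calls Algorithm 1 and replaces $L$ by $Q_{w^{1/2}}L$ whenever a deep cut is returned. A solution of the final problem is mapped back through the inverse rescalings. Since $\delta_\infty\le1$, Propositions 1 and 2 give the following.

**Theorem 1** *On every symmetric cone, a deterministic procedure with at most $60\,r\,r_{\max}^{1/3}$ projections returns a solution, a dual solution, or an automorphism $g$ with $\delta_\infty(gL)\ge2\delta_\infty(L)$. If (1) is feasible, at most $1+\log_2(1/\delta_\infty(L))$ such rounds solve it.*

## 5 Complexity Analysis

For the lower bound we answer the queries so that many subspaces remain possible. For each member of a fixed Jordan frame there will be a consistent subspace whose normalized solutions all lie near one point, and this point has the chosen member as a leading eigenvector. A rescaling that preserves determinants cannot shrink all members of the frame. This last observation is the easy direction of John's ellipsoid criterion [13].

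The answers come from a resisting oracle for a linear equation, in the tradition of Nemirovsky [14]. We need one additional property: the hidden solutions must have small operator norm.

### 5.1 A Resisting Partial Isometry

Let $\mathcal H$ be a subspace of the real block diagonal matrices with $n$ blocks of order $\beta$. These matrices need not be symmetric. We use the Frobenius inner product, and $\|\cdot\|$ is the largest singular value.

Fix a subspace $E\subseteq\mathcal H$. We consider linear maps $U:\mathcal H\to\mathcal H$ that are isometric on a subspace $\operatorname{dom}U$, vanish on its orthogonal complement, and satisfy $\operatorname{ran}U\perp E$. To *extend* $U$ is to enlarge $\operatorname{dom}U$ while keeping these properties and the values on the old domain.

**Lemma 3** *Suppose that $3\dim E+6T+1<\dim\mathcal H$. Start with $U=0$, and let at most $T$ pairs $(h_1,h_2)\in\mathcal H^2$ be presented adaptively. After each pair one can extend $U$ so that $h_1\in\operatorname{dom}U$ and $h_2\in E+\operatorname{ran}U$. This can be done so that $I-U$ stays invertible and, with $H(b)=(I-U)^{-1}b$,*

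$$\|H(b)\|\le2\sqrt\beta\,\|b\|_F, \tag{7}$$

$$\|b\|_F\le\sqrt{T+1}\,\|h-Uh-b\|_F \tag{8}$$

*for all $b\in E$ and $h\in\operatorname{dom}U$.*

*Proof* Each pair requires at most one step of each of two kinds.

- A *forward step* takes a given unit vector $u\perp\operatorname{dom}U$ and sets $U_+=U+\langle u,\cdot\rangle f$.
- A *backward step* takes a given unit vector $u\perp E+\operatorname{ran}U$ and sets $U_+=U+\langle f,\cdot\rangle u$.

In both cases we choose a unit vector $f\in\mathcal H$ orthogonal to $E$, $\operatorname{dom}U$, $\operatorname{ran}U$ and $u$. This imposes at most $\dim E+4T+1$ linear conditions.

With respect to the splitting $f^\perp\oplus\mathbb Rf$, the map $I-U_+$ is block triangular with the same diagonal blocks as $I-U$. It is therefore invertible.

Since $H(b)=b+UH(b)$, we have $f\perp H(b)$. A backward step thus leaves $H(b)$ unchanged, and a forward step gives

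$$H_+(b)=H(b)+\langle u,H(b)\rangle f.$$

Moreover $\|H(b)\|_F^2=\|b\|_F^2+\|UH(b)\|_F^2$. So the component of $H(b)$ orthogonal to $\operatorname{dom}U$ has norm $\|b\|_F$, and in a forward step

$$|\langle u,H(b)\rangle|\le\|b\|_F. \tag{9}$$

It follows that $\|H(b)\|_F^2\le(T+1)\|b\|_F^2$ throughout. For $h\in\operatorname{dom}U$,

$$\langle H(b),Uh+b\rangle=\langle UH(b)+b,Uh+b\rangle=\langle H(b),h\rangle+\|b\|_F^2.$$

Thus $\langle H(b),h-Uh-b\rangle=-\|b\|_F^2$, and the Cauchy–Schwarz inequality gives (8).

To obtain (7), we restrict $f$ further in forward steps. Let $(\varepsilon_a)$ be an orthonormal basis of $E$, and put

$$H_a=H(\varepsilon_a),\qquad\Sigma=\sum_aH_aH_a^\top.$$

Initially $\Sigma\preceq\beta I$, because the same sum over an orthonormal basis of all block diagonal matrices equals $\beta I$. We maintain $\Sigma\preceq(\sqrt\beta+1)^2I$.

In a forward step put $\omega_a=\langle u,H_a\rangle$ and $\tilde H=\sum_a\omega_aH_a$. These do not depend on $f$, and $\|\omega\|_2\le1$ by (9). We have

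$$\Sigma_+=\Sigma+\tilde Hf^\top+f\tilde H^\top+\|\omega\|_2^2ff^\top.$$

Since $f\perp\tilde H$, the trace grows by at most one. Hence $\Sigma$ has at most $(\dim E+T)/\beta$ eigenvalues above $\beta$.

Choose orthonormal eigenvectors $\xi$ for these eigenvalues, each supported in one block, and require

$$f^\top\xi=0,\qquad f\tilde H^\top\xi=0.$$

This gives at most $2\beta$ linear conditions per eigenvector. The total number of conditions on $f$ is at most $3\dim E+6T+1$, so a suitable $f$ exists.

These eigenvectors satisfy $\Sigma_+\xi=\Sigma\xi$. Their orthogonal complement is therefore invariant under $\Sigma_+$, and a unit vector $\chi$ in it satisfies

$$(\chi^\top\Sigma_+\chi)^{1/2}=\Big(\sum_a\|H_a^\top\chi+\omega_af^\top\chi\|_2^2\Big)^{1/2}\le\sqrt\beta+1.$$

The bound on $\Sigma$ is preserved. Finally $\|H(b)\|\le\|\Sigma\|^{1/2}\|b\|_F$, which proves (7). ∎

### 5.2 The Hard Instances

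Assume that $V$ has at least $l$ simple factors of rank at least $\rho$. Take integers $k\ge\nu\ge1$ and $n\ge1$, and put

$$m=k\nu^2,\qquad\beta=k\nu,\qquad N=n\beta^2.$$

The main case is $\nu=k$, where $m=k^3$ and $N=nm^{4/3}$.

We use six mutually orthogonal subalgebras of $V$, called *slots*.

- If $\rho\ge12$, we take $n=l$ and require $12m\le\rho$. Each of the $l$ factors is an algebra of real, complex or quaternionic Hermitian matrices. In each we reserve six disjoint real principal submatrices of order $2m$. Slot $j$ consists of the $j$th submatrices of all $l$ factors.
- If $\rho<12$, we take $k=\nu=1$ and $n=\lfloor l\rho/12\rfloor$. All matrices used below are then direct sums of matrices $\begin{pmatrix}a&b\\b&a\end{pmatrix}$. We identify each of these with $(a+b)c'+(a-b)c''$, where $c',c''$ belong to a fixed Jordan frame. Each slot uses $2n$ members of the frame.

After a permutation, an element of a slot is a $2\times2$ array whose entries are block diagonal with $n$ blocks of order $m$.

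Kashin's theorem [15] gives an absolute constant $\kappa\in(0,1]$ such that every $\mathbb R^N$ has a subspace of dimension at least $N/2$ on which $\|h\|_1\ge\kappa\sqrt N\|h\|_2$. Let $\mathcal H$ be such a subspace of the block diagonal matrices of Section 5.1, the norms being taken entrywise. We assume from now on that

$$4000(T+1)\le\kappa^2N. \tag{10}$$

**Two embeddings of $\mathcal H$.** For $h\in\mathcal H$, obtain $\hat h$ by replacing each block $h_j$ by $I_\nu\otimes h_j/\sqrt\nu$. Obtain $h^\flat$ by rearranging the entries of each block, in a fixed order, into a $k\times m$ block. Let

$$G=I_{nk}\otimes(\mathbf 1_{\nu^2}/\nu),\qquad\Gamma=I-(1-\nu/k)GG^\top,$$

where $\mathbf 1_{\nu^2}$ is a column of ones. The columns of $G$ are orthonormal, and $\Gamma=I$ in the main case.

Both $h\mapsto\hat h$ and $h\mapsto Gh^\flat$ preserve the Frobenius norm. The first reduces the operator norm, since $\|\hat h\|=\|h\|/\sqrt\nu$. The second has blocks of rank at most $k$, and it cannot be completed to a positive semidefinite matrix by small diagonal weights.

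**Lemma 4** *If $h\in\mathcal H$, $d\in\mathbb R^{nm}$ and*

$$M(d,h):=\begin{pmatrix}\Gamma\operatorname{Diag}(d)\Gamma&Gh^\flat\\(Gh^\flat)^\top&\operatorname{Diag}(d)\end{pmatrix}\succeq0,$$

*then $d\ge0$ and $\|h\|_F\le\big(\sum_id_i\big)/(\kappa\sqrt{kN})$.*

*Proof* The lower right corner gives $d\ge0$. Fix one of the $n$ blocks, and let $\sigma$ be the sum of $d$ over it. For each of the $k$ columns $g_a$ of $G$ in this block, let $\sigma_a$ be the sum of $d$ over the support of $g_a$. Then

$$g_a^\top\Gamma\operatorname{Diag}(d)\Gamma g_a=\sigma_a/k^2.$$

Let $\varsigma$ be the sign vector of row $a$ of $h^\flat$. Apply the Cauchy–Schwarz inequality for the form $M(d,h)$ to $(g_a,0)$ and $(0,\varsigma)$. It shows that this row has $\ell_1$ norm at most $\sqrt{\sigma_a\sigma}/k$.

Since $\sum_a\sigma_a=\sigma$, the $k$ rows together contribute at most $\sigma/\sqrt k$. Summing over the blocks gives $\|h\|_1\le\sum_id_i/\sqrt k$, and the choice of $\mathcal H$ finishes the proof. ∎

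Let $S(h)\in V$ equal $M(0,h)$ in slots 5 and 6 and zero elsewhere. Let $R_1(h)$ equal $\begin{pmatrix}0&\hat h\\\hat h^\top&0\end{pmatrix}$ in slots 1 and 2 and zero elsewhere. Define $R_2(h)$ in the same way with slots 3 and 4. Each of these maps is twice an isometry, and their ranges are orthogonal. Hence

$$p=\frac{R_1+R_2}{\sqrt2}+S,\qquad q=\frac{R_1+R_2}{\sqrt2}-S,\qquad R_1-R_2$$

are multiples of isometries with mutually orthogonal ranges.

**The diagonal part.** Let $e_1,\dots,e_4$ be the identities of slots 1 to 4, except that $e_4$ also includes the part of $e$ outside the six slots. Let $c_1,\dots,c_{2nm}$ be the elements obtained by placing $M(d,0)$ in exactly one of slots 5 and 6, with $d$ a coordinate vector. Put

$$\mathcal C=\{e_1,\dots,e_4,c_1,\dots,c_{2nm}\},\qquad D=\operatorname{span}\mathcal C,\qquad\gamma=\sum_{c\in\mathcal C}c.$$

The set $\mathcal C$ is linearly independent, and $D$ is orthogonal to the ranges of $S$, $R_1$ and $R_2$. Every $c\in\mathcal C$ has $c\succeq0$ and $\|c\|=1$, and the ranks of these elements add up to $r$. Also

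$$\gamma\succ0,\qquad\det\gamma=(\nu/k)^{4nk},\qquad\gamma=e\ \text{ if }\nu=k. \tag{11}$$

Let $E\subseteq\mathcal H$ have an orthonormal basis consisting of $\varepsilon_0,\dots,\varepsilon_4$ and $\lceil2\sqrt{nm}\rceil+1$ further vectors. There are at least $2nm$ pairs of further vectors. Assign a different pair $\{\varepsilon_{a(i)},\varepsilon_{a'(i)}\}$ to each $c_i$. With $\eta=1/(24\sqrt k)$, define a linear map $B:D\to E$ by

$$Be_j=\eta\varepsilon_j,\qquad Bc_i=\eta(\varepsilon_0+\varepsilon_{a(i)}+\varepsilon_{a'(i)}).$$

Since $\dim E\le2\sqrt N+7$, condition (10) implies the hypothesis of Lemma 3.

**The oracle.** Given $U$, define the orthogonal subspaces

$$A=\{s+p(h)+q(Uh+Bs)+(R_1-R_2)(h'):\ s\in D,\ h\in\operatorname{dom}U,\ h'\in\mathcal H\},$$

$$F=p\big((\operatorname{dom}U)^\perp\big)+q\big((E+\operatorname{ran}U)^\perp\big),$$

where complements are taken in $\mathcal H$. On a query $y$, extend $U$ by Lemma 3 for the pair $(p^*y,q^*y)$, where $*$ denotes the adjoint. Then $y\perp F$. Answer with $P_Ay$.

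Each extension step shrinks $F$ and adds to $A$ a vector of the old $F$. So $A$ increases and $A+F$ decreases. From now on $U$, $A$ and $F$ have their values after at most $T$ queries. Every subspace $L$ with

$$A\subseteq L\subseteq A+F \tag{12}$$

is consistent with all the answers.

**Lemma 5** *For each $c\in\mathcal C$ there is a singular element $x_c\in A+F$ such that*

1. *$c\preceq x_c\preceq e$;*
2. *if $t\in\mathbb R$, $y\in A$ and $tx_c+y\succeq0$, then $y=0$.*

*Proof* Let $s\in D$ and $h=H(Bs)$, so that $h=Uh+Bs$. Splitting $h$ along $\operatorname{dom}U$ and its complement shows that

$$s+p(h)+q(h)=s+\sqrt2(R_1+R_2)(h)\in A+F.$$

Adding $\pm\sqrt2(R_1-R_2)(h)$ gives $s+2\sqrt2R_j(h)\in A+F$ for $j=1,2$.

If $c\notin\{e_1,e_2\}$, take $s_c=c+\frac12(e_1+e_2)$ and $j=1$. Otherwise take $s_c=c+\frac12(e_3+e_4)$ and $j=2$. Define

$$x_c=s_c+2\sqrt2R_j(H(Bs_c)).$$

We have $\|Bs_c\|_F\le2\eta$. By (7), the last term has operator norm at most

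$$2\sqrt2\cdot2\sqrt{\beta/\nu}\cdot2\eta=\frac{8\sqrt2}{24}<\frac12.$$

It lies in two slots on which $s_c$ is half the identity and $c$ is zero. This proves property 1. Also $x_c$ vanishes on at least one of slots 1 to 4, so it is singular.

For property 2, write

$$y=s+p(h)+q(Uh+Bs)+(R_1-R_2)(h'),\qquad\zeta=h-Uh-Bs,$$

with $h\in\operatorname{dom}U$. Let $i$ be the index with $c=c_i$, or any index if there is none. Let $\lambda_j$ be the coefficient of $c_j$ in $s$.

In slots 5 and 6, the element $tx_c+y$ has the form $M(d,\zeta)$, and the entry of $d$ belonging to $c_j$ is $\lambda_j$ for $j\ne i$. These coefficients are therefore nonnegative. Put $\sigma=\sum_{j\ne i}\lambda_j$. Applying Lemma 4 in the slot that does not contain $c_i$ gives

$$\|\zeta\|_F\le\frac{\sigma}{\kappa\sqrt{kN}}. \tag{13}$$

The vector $\phi=2\varepsilon_0-\varepsilon_{a(i)}-\varepsilon_{a'(i)}$ is orthogonal to $Bc_i$ and to $Be_1,\dots,Be_4$. It satisfies $\langle\phi,Bc_j\rangle\ge\eta$ for $j\ne i$. By (8), (13) and (10),

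$$\frac{\sigma}{24\sqrt k}\le\langle\phi,Bs\rangle\le\sqrt6\,\|Bs\|_F\le\sqrt{6(T+1)}\,\|\zeta\|_F\le\frac{\sigma}{25\sqrt k}.$$

Hence $\sigma=0$, $\zeta=0$ and $Bs=0$. The vectors $Bc_i,Be_1,\dots,Be_4$ are independent, so $s=0$. Then $(I-U)h=0$, so $h=0$.

We are left with $y=(R_1-R_2)(h')$. Consider one of slots 1 to 4 on which $x_c$ vanishes. There $y$ is positive semidefinite and has trace zero, which forces $h'=0$. ∎

**Proposition 3** *Assume (10), and let a procedure use at most $T$ projections. There is a subspace $L$ with $L\cap\Omega\ne\emptyset$ on which it returns no solution, and on which any rescaling $g$ that it returns satisfies*

$$\delta_\infty(gL)\le2(k/\nu)^{4nk}\,\delta_\infty(L).$$

*If $\nu=k$, this can be strengthened to $\delta_\infty(gL)\le\delta_\infty(L)$.*

*Proof* Run the procedure against the oracle. Put $\bar x=\sum_{c\in\mathcal C}x_c$, so that $\bar x\succeq\gamma\succ0$. For $c\in\mathcal C$ and $\epsilon>0$, let

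$$L^{c,\epsilon}=A+\mathbb R(x_c+\epsilon\bar x).$$

These subspaces meet $\Omega$ and satisfy (12). The procedure gives the same output on all of them.

Lemma 5 shows that $x_c\notin A$, that $\|x_c\|=1$, and that $A+\mathbb Rx_c$ meets $\overline\Omega$ only in the ray through $x_c$. Since $x_c\notin A$, the projections onto $L^{c,\epsilon}$ converge to the projection onto $A+\mathbb Rx_c$. By compactness,

$$\sup\{\|x-x_c\|:\ x\in L^{c,\epsilon}\cap\Omega,\ \|x\|=1\}\to0\qquad(\epsilon\to0). \tag{14}$$

As $x_c$ is singular, no fixed point is a solution for arbitrarily small $\epsilon$. This settles the case in which the output is a point. A claim of infeasibility is false on all these subspaces.

Suppose that the output is a rescaling. By (F1) and Lemma 1, it suffices to treat $g=Q_{w^{1/2}}$ with $w\in\Omega$. The spectral decompositions of the elements of $\mathcal C$ write $\gamma$ as a sum of $r$ rank-one elements of $\overline\Omega$. One of them, say $v\preceq c$, satisfies $\langle w,v\rangle\ge\langle w,\gamma\rangle/r$. Since $x_c\succeq v$ and $gv$ has rank one,

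$$\|gx_c\|\ge\|gv\|=\operatorname{tr}(gv)=\langle w,v\rangle\ge\langle w,\gamma\rangle/r.$$

Using (14) and $\det(gx)=\det w\det x$, we obtain

$$\limsup_{\epsilon\to0}\frac{\delta_\infty(gL^{c,\epsilon})}{\delta_\infty(L^{c,\epsilon})}\le\frac{\det w}{(\langle w,\gamma\rangle/r)^r}\le\frac1{\det\gamma}.$$

The last step is the inequality of arithmetic and geometric means for the eigenvalues of $g\gamma$. With (11), this proves the first claim.

If $\nu=k$, then $\gamma=e$. The last inequality is then strict unless $w$ is a multiple of $e$, and in that case $g$ fixes every subspace. This proves the second claim. ∎

It remains to choose the parameters.

**Theorem 2** *There is an absolute constant $\kappa_0>0$ with the following property. Let $\Omega$ have at least $l$ simple factors of rank at least $\rho$, where $l\rho\ge1/\kappa_0$. Consider a deterministic procedure that uses at most $T$ projections.*

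1. *If $T\le\kappa_0l\rho^{4/3}$, there is a feasible instance on which it returns neither a solution nor a rescaling $g$ with $\delta_\infty(gL)>\delta_\infty(L)$.*
2. *If $T\le\kappa_0l\rho^2/24$, there is a feasible instance on which it returns neither a solution nor a rescaling $g$ with $\delta_\infty(gL)>\rho^{8T/(\kappa_0\rho)}\delta_\infty(L)$.*

*Proof* Take $\kappa_0=\kappa^2/(4\cdot10^6)$.

For part 1 with $\rho\ge12$, let $k=\nu=\lfloor(\rho/12)^{1/3}\rfloor$. Then $12m\le\rho$ and $N=lk^4\ge l(\rho/96)^{4/3}$. For $\rho<12$ we have $N=\lfloor l\rho/12\rfloor\ge l\rho/24$. In both cases $N\ge l\rho^{4/3}/500$. Since $T+1\le2\kappa_0l\rho^{4/3}$, condition (10) holds, and Proposition 3 applies with $\nu=k$.

For part 2 we may assume $T>\kappa_0l\rho^{4/3}$, by part 1. Let

$$k=\Big\lceil\frac{T}{\kappa_0l\rho}\Big\rceil,\qquad\nu=\Big\lfloor\sqrt{\frac{\rho}{12k}}\Big\rfloor.$$

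Then $\rho^{1/3}\le k\le2T/(\kappa_0l\rho)\le\rho/12$. Consequently $1\le\nu\le k$, $12m\le\rho$ and $N\ge kl\rho/48$. Since $T+1\le2\kappa_0kl\rho$, condition (10) holds again. The factor in Proposition 3 satisfies

$$2(k/\nu)^{4lk}\le\rho^{4lk}\le\rho^{8T/(\kappa_0\rho)}.\qquad∎$$

For a product of $l$ simple cones of rank $\rho$ we have $r\,r_{\max}^{1/3}=l\rho^{4/3}$. So Theorem 1 and part 1 of Theorem 2 agree up to an absolute constant.

### 5.3 Comparisons with the Algorithms of [3–6]

Theorem 2 puts no restriction on the stopping criterion, or on how the automorphism is derived from the answers. In particular, it covers rescalings obtained from cuts of Roos's type, as in [5, 6]. On the semidefinite cone, a deterministic procedure that finds its cuts with $o(r^{4/3})$ projections cannot guarantee that they increase $\delta_\infty$.

The theorem also separates $\delta_\infty$ from the measure

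$$\delta(L)=\max\{\det x:x\in L\cap\Omega,\ \|x\|_F^2=r\}$$

of [3]. In $O(r)$ iterations the smooth perceptron finds a solution, or an element $y\succeq0$ with $\operatorname{tr}y=3$ and $\|P_Ly\|_F\le1/(2r)$. This is essentially the stopping test of [4] for one block. Put $w=e+y$. Then $\det w\ge4$, and for $x\in L\cap\Omega$ fact (F2) gives

$$\|Q_{w^{1/2}}x\|_F=\|x+Q_{x^{1/2}}y\|_F\le\|x\|_F+\langle x,y\rangle\le\Big(1+\frac1{2r}\Big)\|x\|_F.$$

So $O(r)$ projections suffice to solve (1) or to double $\delta$. The measure $\delta_\infty$ was introduced in [5] to make the basic procedure cheaper. On the semidefinite cone, doubling it is in fact more expensive than doubling $\delta$, by a factor of order at least $r^{1/3}$.

## 6 Conclusion

For a product of $l$ simple cones of rank $\rho$, with $l\rho$ large, a deterministic round that settles (1) or doubles $\delta_\infty$ costs $\Theta(l\rho^{4/3})$ projections. This is $\Theta(r)$ for orthants and products of second-order cones, and $\Theta(r^{4/3})$ for the semidefinite cone.

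The lower bound concerns the guarantee of a single round. It does not bound the total work of a method whose progress is measured in another way. The upper bound counts projections and makes no claim about running time.

Two questions remain open. The first is whether randomization lowers the threshold. The second is the best cost per doubling when a round aims at a larger factor. On a simple cone of large rank, for rounds of at most $\kappa_0r^2/24$ projections, Theorems 1 and 2 place this cost between the orders $r/\log r$ and $r^{4/3}$.
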